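# The Growth Rate of UCQ Rewritings Cannot Be Computed from the Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear or sticky tuple-generating dependencies (TGDs), every conjunctive query can be rewritten into a union of conjunctive queries (UCQ). Gottlob, Orsi and Pieris bounded the size of this union in terms of the query and the schema. We ask how far such bounds can be sharpened by inspecting the rules. The *growth rate* of an ontology is the least $b$ such that every query with $n$ atoms has a UCQ rewriting with at most $b^n$ disjuncts.

For linear TGDs of maximum arity $w$, we show that the growth rate is finite and can be computed up to a factor $2(w+1)$. Our main result is that no algorithm computes it within additive error 1. This holds already for a single constant-free linear TGD over two predicates, with no bound on the arity or on the number of head-atoms. For non-recursive sticky sets of two TGDs, no algorithm approximates the growth rate within a computable factor $2^{o(w)}$. Both lower bounds are reductions from the undecidability theorem by which Bowen, Chapman, Lubotzky and Vidick refuted the Aldous–Lyons conjecture.

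## 1. Introduction

### 1.1 The Size of Perfect Rewritings

A conjunctive query (CQ) posed against a database and an ontology can often be answered without reasoning over the data. One compiles the query and the ontology into a UCQ, the *perfect rewriting*, and hands it to a relational engine. The cost of this method depends heavily on the number of CQs in the union.

Gottlob et al. [2014] developed the rewriting algorithm XRewrite for linear and sticky TGDs, together with optimizations that keep its output small. For linear TGDs over a schema $\mathcal R$ of maximum arity $w$, and a query with $n$ atoms, they bound the number of CQs by
$$O\big((|\mathcal R|\cdot(wn)^w)^n\big).$$
An exponential dependence on $n$ cannot be avoided. However, this bound is the same for all ontologies over $\mathcal R$, and so is their bound for sticky TGDs.

### 1.2 The Growth Rate of an Ontology

In applications, one ontology serves many queries, and its designer would like a guarantee for that ontology. Let $\mathit{size}(q,\Sigma)$ be the least number of CQs in a perfect rewriting of $q$ w.r.t. $\Sigma$, and let $|q|$ be the number of body-atoms of $q$. The *growth rate* of $\Sigma$ is
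$$\beta(\Sigma)=\sup_q\ \mathit{size}(q,\Sigma)^{1/|q|}.$$
It is the best base for a guarantee of the form $\mathit{size}(q,\Sigma)\le b^{|q|}$. Since it refers to smallest rewritings, it already accounts for query elimination, subsumption checks and every other optimization of the UCQ.

One might expect $\beta(\Sigma)$ to be the largest number of ways to rewrite one atom. Joins can make it larger.

**Example 1.1.** Let $\Sigma$ consist of the linear TGD
$$s(X,X',Y_1,Y_2)\ \to\ \exists Z\ r(X,Y_1),\,r(X,Y_2),\,r(X',Z).$$
Every one-atom query has a rewriting with at most three CQs. Writing $\_$ for a fresh variable, the bodies for $p(A,B)\leftarrow r(A,B)$ are
$$r(A,B),\qquad s(A,\_,B,\_),\qquad s(A,\_,\_,B).$$
For $p(A)\leftarrow r(A,B)$ the last two coincide, and $s(\_,A,\_,\_)$ is added.

Now consider $p(A,C)\leftarrow r(A,B),r(C,B)$. There are nine CQs in which $B$ stands for a database constant. A tenth, $p(A,A)\leftarrow s(\_,A,\_,\_)$, covers the case where $B$ is a null. None subsumes another, so $\beta(\Sigma)\ge\sqrt{10}>3$. ∎

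### 1.3 Aims and Objectives

For linear and sticky TGDs, each number $\mathit{size}(q,\Sigma)$ is computable. Trying more and more queries therefore approximates $\beta(\Sigma)$ from below. A guarantee requires an approximation from above, and our aim is to find out how accurate a computable one can be.

### 1.4 Summary of Contributions

1. For linear TGDs of maximum arity $w$, one can compute a number $\gamma$ with $\gamma\le\beta(\Sigma)\le2(w+1)\gamma$ (Theorem 4.1). The base of the bound above can thus be made independent of the query, and optimal for the given ontology up to a factor linear in the arity.

2. No algorithm computes $\beta(\Sigma)$ within additive error 1, even if $\Sigma$ is a single constant-free linear TGD over two predicates (Theorem 5.5 and Corollary 5.6). The TGD is a local-as-view mapping, so the result also applies to answering queries using one conjunctive view. Its arity and its number of head-atoms depend on the instance.

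3. For sticky TGDs there is no counterpart of the first result. No algorithm approximates $\beta(\Sigma)$ within a computable factor $2^{o(w)}$, even for non-recursive sets of two TGDs in which no body repeats a variable (Theorem 6.1).

**Roadmap.** Section 2 discusses earlier work, and Section 3 collects definitions and the external results that we use. Section 4 gives the approximation for linear TGDs. The lower bounds for linear and sticky TGDs are proved in Sections 5 and 6. Section 7 lists what remains open.

## 2. Related Work on the Size of Rewritings

The closest results are the worst-case bounds of Gottlob et al. [2014]. Lower bounds for more succinct target languages were obtained through circuit complexity by Kikot et al. [2012] and Bienvenu et al. [2018]. There the ontology grows with the query. Bienvenu et al. [2017] give a fixed OWL 2 QL ontology under which answering tree-shaped queries is NP-hard. Ostropolski-Nalewaja et al. [2022] measure the complexity of a fixed rule set by the number of atoms in the disjuncts of its rewritings. We count the disjuncts. To our knowledge, the computability of the resulting growth rate has not been studied.

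Our upper bounds split a query into parts that are held together by existential variables. This idea underlies the MiniCon algorithm [Pottinger and Levy 2000], piece-unifiers [König et al. 2015] and the existential-join decomposition of Gottlob et al. [2014]. Lemma 3.1 is the merging step of their parallel algorithm. We also use two standard tools: direct products of databases, and the deletion recurrence for the independent-set polynomial (see, e.g., Scott and Sokal [2005]).

The source of undecidability is the work of Bowen et al. [2024] and Bowen et al. [2025], which strengthens MIP\* = RE [Ji et al. 2020]. We use it as a black box. What we add is a TGD whose rewriting sizes record how often prescribed patterns occur in a query, accurately enough that no query can gain by deviating from the intended encoding.

## 3. Definitions and Background

### 3.1 Technical Definitions

**Queries.** A *database* is a finite set of atoms over constants. A CQ is a rule $p(\mathbf t)\leftarrow\mathit{body}(q)$ with a nonempty body. The tuple $\mathbf t$, denoted $\mathit{head}(q)$, consists of constants and body-variables, possibly repeated. Its variables are *distinguished*. A variable is *shared* if it occurs more than once in $q$, counting the head. A UCQ is a finite set of CQs with the same head-predicate.

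**TGDs.** A TGD has the form $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$, where the body $\varphi$ and the head $\psi$ are conjunctions of atoms. It is *linear* if its body is one atom [Calì et al. 2012a]. *Stickiness* forbids certain marked variables to occur twice in a body [Calì et al. 2012b]. We only need that a set of TGDs is sticky if no body repeats a variable.

**The Chase.** We write $\mathit{ans}(q,D,\Sigma)$ for the tuples of constants that are answers to $q$ in every model of $D$ and $\Sigma$. A *match* is a homomorphism $h$ from $\mathit{body}(q)$ to $\mathit{chase}(D,\Sigma)$ that sends $\mathit{head}(q)$ to constants. The tuples $h(\mathit{head}(q))$ are exactly the elements of $\mathit{ans}(q,D,\Sigma)$. For linear $\Sigma$, we may take the chase to be the union of the instances $\mathit{chase}(\{\alpha\},\Sigma)$, for $\alpha\in D$, with pairwise disjoint sets of nulls.

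**Rewritings.** A UCQ $Q$ is *sound* for $q$ if $Q(D)\subseteq\mathit{ans}(q,D,\Sigma)$ for every $D$. It is a *perfect rewriting* if equality always holds. For linear and sticky TGDs a perfect rewriting can be computed [Calì et al. 2012a; 2012b]. Repeatedly deleting a CQ that is subsumed by another leaves one of minimum cardinality [König et al. 2015, Theorem 1]. Hence $\mathit{size}(q,\Sigma)$ is computable.

Replacing the constants of $q$ by fresh distinguished variables cannot decrease $\mathit{size}(q,\Sigma)$. Indeed, a rewriting of the new query yields one of $q$: unify the additional head terms with the constants, discard the CQs for which this fails, and drop those terms. *In upper bounds we therefore assume that $q$ is constant-free.*

### 3.2 Rewriting a Query by Parts

For $B\subseteq\mathit{body}(q)$, let $q[B]$ be the CQ with body $B$ whose distinguished variables are the variables of $B$ that also occur in $\mathit{head}(q)$ or in $\mathit{body}(q)\setminus B$.

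**Lemma 3.1.** *Let $P$ be a partition of $\mathit{body}(q)$, and let $Q_B$ be sound for $q[B]$, for each $B\in P$. There is a UCQ $Q$, sound for $q$, with $|Q|\le\prod_{B\in P}|Q_B|$ and the following property. If a match $h$ over $D$ satisfies $h(\mathit{head}(q[B]))\in Q_B(D)$ for all $B\in P$, then $h(\mathit{head}(q))\in Q(D)$.*

*Proof.* Join the $Q_B$ on their common distinguished variables, project to $\mathit{head}(q)$, and unfold. Each choice of one CQ from every $Q_B$ gives at most one CQ. The result is sound because matches of the queries $q[B]$ that agree on common distinguished variables combine into a match of $q$. The last property holds by construction. □

Let $\Sigma$ be linear and $h$ a match. Call two atoms of $q$ *linked* if they share a variable that $h$ sends to a null. Let $P_h$ be the partition of $\mathit{body}(q)$ into the connected components of this relation. For each block $B\in P_h$, the match sends $\mathit{head}(q[B])$ to constants, and it sends $B$ into $\mathit{chase}(\{\alpha\},\Sigma)$ for a single $\alpha\in D$.

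### 3.3 Subgroup Tests

Let $F(S)$ be the free group on a finite set $S$. A *challenge* consists of a finite set $K\subseteq F(S)$ and a family of admissible subsets of $K$. A *subgroup test* is a rational probability distribution on finitely many challenges.

Suppose that $F(S)$ acts on a finite nonempty set $\Omega$. A point $x\in\Omega$ *passes* a challenge if $\{g\in K\mid x\cdot g=x\}$ is admissible. The *value* of the action is the probability that a uniformly random point passes a random challenge.

**Theorem 3.2** ([Bowen et al. 2024, Theorem 7.3] combined with [Bowen et al. 2025, Theorem 2.31]). *Given a Turing machine $\mathfrak M$, one can compute a subgroup test and a rational $\delta\in(0,1]$ such that:*

1. *if $\mathfrak M$ does not halt, then every finite action has value at most $1-\delta$;*
2. *if $\mathfrak M$ halts, then some finite action has value 1.*

## 4. Approximating the Growth Rate for Linear TGDs

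Consider a set $\Sigma$ of linear TGDs that mentions $z$ constants, over a schema $\mathcal R$ of maximum arity $w\ge1$. Put
$$\tau=|\mathcal R|\,(w+z)^w,\qquad n_0=\max(1,\lceil\log_2\tau\rceil),\qquad \gamma=\max_{|q|\le n_0}\mathit{size}(q,\Sigma)^{1/|q|}.$$
Up to renaming of variables, and up to order and repetition in the head, there are finitely many constant-free CQs with at most $n_0$ atoms. Thus $\gamma$ is computable from $\Sigma$.

**Theorem 4.1.** *For every set $\Sigma$ of linear TGDs, $\gamma\le\beta(\Sigma)\le2(w+1)\gamma$.*

*Proof.* The first inequality is immediate. For the second, fix a constant-free $q$ with $n$ atoms.

At most $(w+1)^n$ partitions have the form $P_h$. To see this, take a rooted spanning tree of the links in each block. Every non-root atom selects a position holding a variable that links it to its parent, and every root selects nothing. Then $P_h$ is the partition into components under the relation of sharing a selected variable.

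Next, for every nonempty $B\subseteq\mathit{body}(q)$, we construct a UCQ $Q_B$ that is sound for $q[B]$ and has at most $(2\gamma)^{|B|}$ CQs. It will return every answer that is witnessed within the chase of one database atom. If $|B|\le n_0$, a smallest perfect rewriting of $q[B]$ will do.

Suppose that $|B|>n_0$. Fix $w$ constants that do not occur in $\Sigma$. Up to renaming the constants outside $\Sigma$, every database atom is one of at most $\tau$ atoms $\rho$ over these constants and those of $\Sigma$. For each such $\rho$ and each $\mathbf t\in\mathit{ans}(q[B],\{\rho\},\Sigma)$, put $p(\mathbf t)\leftarrow\rho$ into $Q_B$, reading the $w$ fixed constants as variables. This CQ is sound, since a homomorphism from $\rho$ to a database extends to the chases. The required answers are returned by construction.

To count the tuples $\mathbf t$, let $q_u$, for $u\in B$, be the CQ with body $u$ whose distinguished variables are those of $q[B]$ that occur in $u$. A CQ has at most one answer on a one-atom database, so
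$$|\mathit{ans}(q_u,\{\rho\},\Sigma)|\le\mathit{size}(q_u,\Sigma)\le\gamma.$$
The tuple $\mathbf t$ is determined by the answers that it induces for the $q_u$. Hence $|Q_B|\le\tau\gamma^{|B|}\le(2\gamma)^{|B|}$.

Apply Lemma 3.1 to every partition of the form $P_h$, and take the union. This is a perfect rewriting with at most $(w+1)^n(2\gamma)^n$ CQs. □

## 5. Uncomputability for a Single Linear TGD

### 5.1 An Informal Description

We read a query as a graph. Each atom is a vertex, carries a distinguished variable called its *tag*, and shares one variable with a neighbor for each incident edge. Theorem 3.2 supplies a family of patterns whose largest possible frequency in a finite graph cannot be approximated.

Our TGD offers two ways to rewrite an atom. As in Example 1.1, it can be rewritten alone, by storing each of its variables in one of many columns of a source relation. This gives $W$ possibilities, for a large number $W$. Alternatively, $k$ atoms that form a pattern can be rewritten together, with the edges of the pattern becoming nulls. This gives $\lambda W^k$ possibilities, for a very small $\lambda$. A graph with $n$ vertices and $N$ occurrences of patterns then needs roughly
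$$W^n\exp(\lambda N)$$
CQs. Overlapping occurrences cannot be used together, but for small $\lambda$ this is a second-order effect.

The difficulty is that $\beta$ ranges over all queries, and a query can map into a pattern without containing it. This happens in two ways.

- *The query contains a fragment of the pattern.* Then some variable is not shared. The column in which such a variable is stored is immaterial, so its atom loses most of its $W$ possibilities. The loss will outweigh the gain.
- *The query folds several atoms onto one vertex.* We give every joint choice of columns its own nulls. Folded atoms must then use the same columns, and their contribution becomes negligible.

### 5.2 Counting Patterns

Let $C$ be a finite set of colors. A *$C$-graph* is a finite nonempty directed multigraph without loops, with edges colored by $C$, in which each vertex has at most one outgoing and at most one incoming edge of each color. These edges are said to be at the *ports* $c^+$ and $c^-$ of the vertex, respectively. The graph is *full* if every port of every vertex carries an edge. We write $|G|$ for the number of vertices.

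An *embedding* is an injective map on vertices that sends each $c$-edge to a $c$-edge, for every color $c$. An embedding of a connected $C$-graph is determined by the image of any one vertex. For a family $\mathcal H$, let $N(G)$ be the total number of embeddings of members of $\mathcal H$ into $G$.

**Lemma 5.1.** *Given a Turing machine $\mathfrak M$, one can compute a set $C$, a rational $\delta\in(0,1]$, integers $k\ge2$ and $m\ge1$, and a finite family $\mathcal H$ of connected $C$-graphs, each with $k$ vertices and $m$ edges, such that:*

1. *if $\mathfrak M$ does not halt, then $N(G)\le(1-\delta)|G|$ for every $C$-graph $G$;*
2. *if $\mathfrak M$ halts, then $N(G)\ge|G|$ for some full $C$-graph $G$.*

*Proof.* Take the test over $S$ and the number $\delta$ from Theorem 3.2. Let $K$ be the union of the sets of words in its challenges. Call a point of an action *good* if it passes every challenge of positive probability. There is a computable family $\mathcal A\subseteq2^K$ such that $x$ is good iff $\{g\in K\mid x\cdot g=x\}\in\mathcal A$. If $\mathfrak M$ halts, some finite action has only good points. Otherwise, at most a fraction $1-\delta$ of the points of any finite action are good.

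*The patterns.* Let $C=S\cup\{\iota,\pi,\pi'\}$, with three new colors. We turn reduced words into walks. A letter $a\in S$ means "forward along $a$, then backward along $\iota$". A letter $a^{-1}$ means "forward along $\iota$, then backward along $a$".

A vertex $x$ of a $C$-graph is *accepting* if the walks from $x$ exist for all $g\in K$, and the set of those $g$ whose walk is closed belongs to $\mathcal A$. Its *trace* is the union of these walks, rooted at $x$. A trace is connected and has at most $\ell=2\sum_{g\in K}|g|$ edges. A rooted graph is a trace iff its root is accepting and the walks cover it. We can therefore list all traces, one for each isomorphism type.

Put $k=2\ell+2$ and $m=k-1+\ell$. A trace with $v$ vertices has $v\le\ell+1$ and has $v-1+j$ edges, for some $0\le j\le\ell$. Attach a directed path of color $\pi$ that leaves the root and has $k-v$ new vertices. Add parallel edges of color $\pi'$ to the first $\ell-j$ edges of this path. The result has $k$ vertices and $m$ edges. Let $\mathcal H$ consist of these padded traces.

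*Part (1).* Suppose that an embedding of a padded trace into $G$ sends the root to $x$. By injectivity, a walk from the root is closed iff its image is closed. So $x$ is accepting, and its trace is isomorphic to the given one. Thus $x$ determines both the member of $\mathcal H$ and the embedding, and $N(G)$ is at most the number of accepting vertices.

The edges of each color $c$ form a partial injection on the vertices of $G$. Extend it to a permutation $\bar c$, and define an action by $x\cdot a=\bar\iota^{\,-1}(\bar a(x))$ for $a\in S$. If the walk for $g$ from $x$ exists in $G$, it ends at $x\cdot g$. Hence every accepting vertex is good, and $N(G)\le(1-\delta)|G|$.

*Part (2).* Take an action on $\Omega$ with only good points. Let $G$ have vertex set $\Omega\times\mathbb Z_{k+1}$ and the edges
$$(x,i)\xrightarrow{a}(x\cdot a,i+1)\quad(a\in S),\qquad (x,i)\xrightarrow{\iota}(x,i+1),\qquad (x,i)\xrightarrow{\pi,\ \pi'}(x,i-1).$$
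This is a full $C$-graph. The walk for $g$ from $(x,i)$ ends at $(x\cdot g,i)$, so every vertex is accepting. The trace of $(x,i)$ lies in the layers $i$ and $i+1$. The next $k-1$ vertices along $\pi$ are distinct and lie in other layers. Therefore the padded trace embeds with its root at $(x,i)$, and $N(G)\ge|G|$. □

### 5.3 The TGD

Fix the output of Lemma 5.1. Let $d=|C|$ and $\kappa=k|\mathcal H|$, and put
$$M=\Big\lceil\frac{4(k\kappa+2)}{\delta}\Big\rceil,\qquad \lambda=M^{-2m},\qquad T=\Big\lceil\frac{4(\kappa+3)}{\delta\lambda}\Big\rceil,\qquad W=T\,M^{2d}.$$
These choices ensure that
$$\kappa+2\le M\le T\le W,\qquad \lambda\le\frac\delta4,\qquad k\kappa\lambda\le\frac\delta4,\qquad \frac{\kappa+3}{W}\le\frac{\delta\lambda}4. \tag{1}$$

Let $\bullet$ be the $C$-graph with one vertex and no edges. We assume that the members of $\mathcal H\cup\{\bullet\}$ have disjoint vertex sets.

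**The predicate $r$** has a tag position $0$ and one position for each of the $2d$ ports.

**The predicate $s$.** A *slot* of $H\in\mathcal H\cup\{\bullet\}$ is a pair $(v,p)$, where $v$ is a vertex of $H$, and $p$ is either $0$ or a port at which $v$ has no edge. Each slot has a *group* of variables $X_{v,p,1},X_{v,p,2},\dots$ The group has $T$ members if $p=0$, and $M$ members otherwise. Let $\mathbf X$ list all these variables. The predicate $s$ has one position, or *column*, for each of them.

**The head.** A *selection* for $H$ is a function $f$ that chooses a variable $f(v,p)$ from the group of every slot of $H$. For each $H$, each selection $f$ for $H$, and each edge $\varepsilon$ of $H$, take a new variable $Z_{H,f,\varepsilon}$. For a vertex $v$ of $H$, let $a_{H,f,v}$ be the $r$-atom that has at position $p$

- the variable $f(v,p)$, if $(v,p)$ is a slot;
- the variable $Z_{H,f,\varepsilon}$, if $\varepsilon$ is the edge at port $p$ of $v$.

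The TGD is
$$\sigma:\qquad s(\mathbf X)\ \to\ \exists\mathbf Z\ \bigwedge_{H,f,v}a_{H,f,v}.$$
It has no constants, and no atom repeats a variable. The chase of a database $D$ consists of $D$ and one copy of the head for each $s$-atom of $D$.

The slots of a vertex $v$ admit $W M^{-\deg v}$ joint choices, where $\deg v$ is the number of edges at $v$. Thus $\bullet$ has $W$ selections, and each $H\in\mathcal H$ has $W^kM^{-2m}=\lambda W^k$ selections.

### 5.4 An Upper Bound for All Queries

Let $q$ be a constant-free CQ. It may use predicates other than $r$ and $s$. Define a $C$-graph $G_q$ with vertex set $\mathit{body}(q)$ as follows. There is a $c$-edge from $u$ to $u'$ if these are distinct $r$-atoms and some variable occurs exactly twice in $q$, namely at position $c^+$ of $u$ and at position $c^-$ of $u'$.

**Lemma 5.2.** *Every constant-free CQ $q$ with $n$ atoms satisfies*
$$\mathit{size}(q,\{\sigma\})\ \le\ W^n\exp\Big(\lambda N(G_q)+\frac{(\kappa+1)\,n}{W}\Big).$$

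*Proof.* We describe the ways in which a block of a match can be mapped, give a UCQ for each of them, and count.

*Pieces.* A *kept piece* is a single atom of $q$. For $H\in\mathcal H\cup\{\bullet\}$, an *$H$-piece* is a nonempty set $B$ of $r$-atoms of $q$, together with a map $\phi$ from $B$ to the vertices of $H$, that satisfies the two conditions below. A position $p$ of $u\in B$ is *hidden* if $(\phi(u),p)$ is not a slot.

- (P1) Suppose that $Y$ occurs at a hidden position $p$ of $u\in B$, and let $\varepsilon$ be the edge at port $p$ of $\phi(u)$. Then $Y$ is not distinguished. Moreover, each occurrence of $Y$ is at a position $p'$ of an atom $u'\in B$ such that $\varepsilon$ is at port $p'$ of $\phi(u')$.
- (P2) The set $B$ is connected through variables at hidden positions.

In particular, a $\bullet$-piece has one atom.

An $H$-piece is determined by one of its atoms $u$ and the vertex $\phi(u)$. Indeed, these determine $H$, the hidden positions of $u$ and the corresponding edges. By (P1), every atom that contains one of these variables belongs to $B$. It is sent to the tail or to the head of the edge, according to the position of the variable. By (P2), repeating this argument recovers all of $B$ and $\phi$. Consequently, each atom lies in at most $\kappa$ pieces with $H\in\mathcal H$, and in at most $\kappa+2$ pieces altogether.

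*The UCQ of a piece.* The UCQ of a kept piece $u$ is $\{q[\{u\}]\}$. For an $H$-piece $(B,\phi)$, we form one CQ from each selection $f$ for $H$. Assign the variable $f(\phi(u),p)$ to each non-hidden position $p$ of each $u\in B$.

- The body is $s(\mathbf X)$, after identifying any two variables that are assigned to occurrences of the same variable of $B$.
- The head is $\mathit{head}(q[B])$, with each variable replaced by the one assigned to its occurrences. By (P1), none of these occurrences is hidden.

This CQ is sound for $q[B]$, as witnessed by sending each $u\in B$ to the copy of $a_{H,f,\phi(u)}$. It depends only on the values $f(\phi(u),p)$ for which position $p$ of $u$ holds a variable shared in $q$, because other variables neither cause identifications nor appear in the head.

*Plans.* A *plan* is a set of pieces whose atom sets partition $\mathit{body}(q)$. Consider a match $h$ over $D$ and a block $B\in P_h$. If $B$ is a single atom with image in $D$, we regard it as a kept piece. Otherwise, $h(B)$ consists of copies of atoms $a_{H,f,v}$ for one $H$, one $f$ and one $s$-atom of $D$, since each null determines these three objects. Let $\phi(u)$ be the vertex $v$ that corresponds to $h(u)$. The hidden positions are exactly those sent to nulls, so (P1) and (P2) hold. The CQ formed from $f$ returns $h(\mathit{head}(q[B]))$.

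Applying Lemma 3.1 to every plan and taking the union therefore gives a perfect rewriting. Define the *weight* $\omega$ of a piece with atom set $B$ as the cardinality of its UCQ divided by $W^{|B|}$. Then
$$\mathit{size}(q,\{\sigma\})\ \le\ W^n\sum_{\text{plans}}\ \prod_{\text{pieces of the plan}}\omega. \tag{2}$$

*Weights.* Call an atom *loose* if it contains a variable that is not shared in $q$. A kept piece has weight $1/W$. A $\bullet$-piece has weight at most $1$, and at most $1/M$ if its atom is loose. For an $H$-piece with $H\in\mathcal H$, only the slots of the vertices in $\phi(B)$ matter, so
$$\omega\ \le\ W^{|\phi(B)|-|B|}\prod_{v\in\phi(B)}M^{-\deg v}\ \le\ M^{-|B|}. \tag{3}$$
Hence every piece that contains a loose atom has weight at most $M^{-|B|}$.

Call a piece *special* if it has no loose atom and is not a $\bullet$-piece. A plan is determined by its pieces with loose atoms and its special pieces, since all remaining atoms form $\bullet$-pieces. If $q$ has $j$ loose atoms, the pieces containing them can be chosen in at most $(\kappa+2)^j$ ways, and the product of their weights is at most $M^{-j}$. By (1), the sum in (2) is at most
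$$\Big(\frac{\kappa+2}{M}\Big)^{j}\prod_{\text{special}}(1+\omega)\ \le\ \exp\Big(\sum_{\text{special}}\omega\Big).$$

*Special pieces.* There are at most $n$ kept pieces, and at most $\kappa n$ pieces with a non-injective $\phi$. By (3), all of them have weight at most $1/W$. They contribute at most $(\kappa+1)n/W$.

Finally, consider a special $H$-piece with $\phi$ injective. Let $u\in B$, let $\varepsilon$ be an edge at $\phi(u)$, and let $Y$ be the variable at the corresponding position of $u$. This variable is shared and not distinguished, so it has at least two occurrences in the body. By (P1), each of them corresponds to an end of $\varepsilon$. By injectivity, each end accounts for at most one. Hence $Y$ occurs exactly twice, both ends of $\varepsilon$ lie in $\phi(B)$, and their preimages are joined by the corresponding edge of $G_q$.

Since $H$ is connected, $\phi$ is bijective, and $\phi^{-1}$ is an embedding of $H$ into $G_q$. There are thus at most $N(G_q)$ such pieces. By (3), each has weight at most $M^{-2m}=\lambda$, and the lemma follows. □

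### 5.5 A Lower Bound for Graph Queries

Let $G$ be a full $C$-graph. The query $q_G$ has one $r$-atom for each vertex $u$. This atom has a distinguished variable $Y_u$ at position $0$. At each port $p$ it has a non-distinguished variable $Y_\varepsilon$, where $\varepsilon$ is the edge at port $p$ of $u$.

A *packing* is a set of embeddings of members of $\mathcal H$ into $G$ with pairwise disjoint images. Put
$$Z(G)=\sum_{\text{packings }\Psi}\lambda^{|\Psi|}.$$

**Lemma 5.3.** *Let $G$ be full, and let $Q$ be a UCQ such that $Q(D)=\mathit{ans}(q_G,D,\{\sigma\})$ for every database $D$ that consists of $s$-atoms. Then $|Q|\ge W^{|G|}Z(G)$.*

*Proof.* A *configuration* is obtained by taking a packing, covering each remaining vertex by an embedding of $\bullet$, and choosing a selection for each of the embeddings. By the counts in Section 5.3, there are $W^{|G|}Z(G)$ configurations.

Regard the vertices and edges of $G$ as constants. A configuration defines a database with one $s$-atom for each of its embeddings $\psi$. Let $f$ be the selection chosen for $\psi$. For each slot $(v,p)$ of the embedded graph, the column $f(v,p)$ holds

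- the vertex $\psi(v)$, if $p=0$;
- the edge of $G$ at port $p$ of $\psi(v)$, otherwise.

All other entries of the database are pairwise distinct fresh constants. We choose all these constants outside $Q$.

An edge of $G$ is either the image of an edge of one embedded pattern, or both of its ends correspond to slots. In the first case, send its variable to the matching null. In the second, send it to the edge itself. Together with $Y_u\mapsto u$, this is a match. So the tuple $\mathbf t=(u)_u$ of all vertices is an answer over each of these databases. It remains to show that no CQ of $Q$ returns $\mathbf t$ for two different configurations.

Suppose that one CQ returns $\mathbf t$ over the databases $D$ and $D'$ of two configurations. This CQ contains no constants. Let $D\times D'$ be the direct product, whose atoms are formed by pairing an atom of $D$ with an atom of $D'$ column by column. The CQ returns $((u,u))_u$ over $D\times D'$. Hence there is a match $h$ of $q_G$ over $D\times D'$ with $h(Y_u)=(u,u)$ for every $u$.

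A vertex $u$ occurs exactly once in $D$, in an atom $\alpha_u$, and exactly once in $D'$, in an atom $\alpha'_u$. Since $(u,u)$ occurs in the product, the two occurrences are in the same column. That column belongs to the group of a slot $(v,0)$. In both configurations, therefore, $u$ is covered by an embedding that sends $v$ to $u$, and there is only one such embedding. The two configurations thus have the same embeddings, and their selections agree on all tag slots.

Now let $(v,p)$ be a slot with $p\ne0$, where $v$ is sent to $u$. Let $\varepsilon$ be the edge at port $p$ of $u$. Its other end is at a vertex $u_1\ne u$ and corresponds to a slot $(v_1,p_1)$.

The constant $(u,u)$ occurs only in the group $(v,0)$ of $\alpha_u\times\alpha'_u$. So $h$ sends the atom of $u$ to a copy of some $a_{H,f'',v}$ generated from $\alpha_u\times\alpha'_u$. It follows that $h(Y_\varepsilon)$ is an entry of the group $(v,p)$ of $\alpha_u\times\alpha'_u$. Likewise, it is an entry of the group $(v_1,p_1)$ of $\alpha_{u_1}\times\alpha'_{u_1}$.

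In $D$, the only constant common to the two corresponding groups is $\varepsilon$, and the same is true in $D'$. Hence $h(Y_\varepsilon)=(\varepsilon,\varepsilon)$. This means that $\varepsilon$ occupies the same column of the group $(v,p)$ in $\alpha_u$ and in $\alpha'_u$. The selections therefore agree on all slots, and the configurations are equal. □

**Lemma 5.4.** *For every full $C$-graph $G$, $Z(G)\ge\big(1+\lambda(1-\delta/4)\big)^{N(G)}$.*

*Proof.* For a set $E$ of embeddings, let $Z_E$ be the sum restricted to packings contained in $E$. For $\psi\notin E$, let $E'$ consist of the members of $E$ whose image is disjoint from that of $\psi$. Then
$$Z_{E\cup\{\psi\}}=Z_E+\lambda Z_{E'}.$$
In particular, adding one embedding multiplies the sum by at most $1+\lambda$.

Each vertex lies in the image of at most $\kappa$ embeddings, so $|E\setminus E'|\le k\kappa$. By (1),
$$Z_{E'}\ \ge\ (1+\lambda)^{-k\kappa}Z_E\ \ge\ (1-k\kappa\lambda)Z_E\ \ge\ (1-\delta/4)Z_E.$$
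Starting from $Z_\varnothing=1$, add the $N(G)$ embeddings one at a time. □

### 5.6 The Main Theorem

We can now compare the two bounds. Define
$$b_0=W\big(1+\lambda(1-\delta/2)\big),\qquad b_1=W\big(1+\lambda(1-\delta/4)\big).$$

**Theorem 5.5.** *Given a Turing machine $\mathfrak M$, one can compute a constant-free linear TGD $\sigma$, with an $s$-atom as its body and only $r$-atoms in its head, and rationals $b_0\ge1$ and $b_1\ge b_0+3$, such that:*

1. *if $\mathfrak M$ does not halt, then $\mathit{size}(q,\{\sigma\})\le b_0^{|q|}$ for every CQ $q$, over any schema that contains $r$ and $s$;*
2. *if $\mathfrak M$ halts, then $\mathit{size}(q,\{\sigma\})\ge b_1^{|q|}$ for arbitrarily large CQs $q$ over $r$.*

*Proof.* By (1), $b_1-b_0=W\lambda\delta/4\ge3$.

Suppose that $\mathfrak M$ does not halt. We may assume that $q$ is constant-free. By Lemma 5.1, $N(G_q)\le(1-\delta)|q|$. Lemma 5.2 and (1) give $\mathit{size}(q,\{\sigma\})\le(W\exp(x))^{|q|}$, where $x=\lambda(1-3\delta/4)$. Since $0\le x\le\lambda\le\delta/4$,
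$$\exp(x)\le1+x+x^2\le1+\lambda(1-\delta/2).$$
This proves part (1).

Suppose that $\mathfrak M$ halts. Let $G$ be a disjoint union of any number of copies of the graph from Lemma 5.1(2). It is full, and $N(G)\ge|G|=|q_G|$. Lemmas 5.3 and 5.4 give $\mathit{size}(q_G,\{\sigma\})\ge b_1^{|G|}$. □

**Corollary 5.6.** *The following hold for ontologies $\Sigma$ that consist of one constant-free linear TGD over two predicates, with unrestricted arity and number of head-atoms.*

1. *No algorithm computes $\beta(\Sigma)$ from $\Sigma$ within additive error 1.*
2. *Given $\Sigma$ and a positive rational $b$, deciding whether $\mathit{size}(q,\Sigma)\le b^{|q|}$ holds for all $q$ is $\Pi^0_1$-complete.*
3. *For every computable function $g$, there are $\Sigma$ and $b$ such that this inequality holds for all $q$ with at most $g(\Sigma)$ atoms, but fails for some larger $q$.*

*Proof.* An approximation as in (1) would be at most $b_0+1$ if $\mathfrak M$ does not halt, and at least $b_0+2$ if it does. For (2), hardness follows by taking $b=b_0$, and membership holds because $\mathit{size}(q,\Sigma)$ is computable. If (3) failed, we could decide halting by testing the inequality, with $b=b_0$, on the constant-free queries with at most $g(\{\sigma\})$ atoms. □

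Theorem 5.5 also covers three variations of the setting.

**Asymptotic Growth.** The queries in part (2) are arbitrarily large. The same gap therefore holds for $\limsup_{n}\max_{|q|=n}\mathit{size}(q,\Sigma)^{1/n}$.

**Views.** The TGD $\sigma$ says that $s$ is a sound conjunctive view over $r$, in the sense of Abiteboul and Duschka [1998]. Restricting databases to $s$-atoms preserves the upper bound, and Lemma 5.3 uses only such databases. Thus the growth rate of maximally contained UCQ rewritings cannot be computed from the definition of one view over one relation.

**Normal Form.** The normalization used by Gottlob et al. [2014] turns $\sigma$ into a non-recursive set of inclusion dependencies. The theorem applies to this set, provided that its auxiliary predicates are kept out of queries and databases.

## 6. Inapproximability for Sticky TGDs

The ratio $b_1/b_0$ is close to 1, and Theorem 4.1 limits how far it can be amplified with linear TGDs. Stickiness permits cartesian products, and one product rule amplifies the ratio exponentially.

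**Theorem 6.1.** *Let $F$ be a computable function on the positive integers with $F(w)\ge1$ and $\log F(w)=o(w)$. No algorithm, given a sticky set $\Sigma$ of maximum arity $w$ with finite growth rate, outputs a rational between $\beta(\Sigma)/F(w)$ and $\beta(\Sigma)F(w)$. This holds even for non-recursive sets of two constant-free TGDs in which no body repeats a variable.*

*Proof.* Given $\mathfrak M$, compute $\sigma$, $b_0$ and $b_1$ as in Theorem 5.5. For $L\ge1$, let $\Sigma_L$ consist of $\sigma$ and
$$r(\mathbf X_1),\dots,r(\mathbf X_L)\ \to\ \mathit{prod}(\mathbf X_1,\dots,\mathbf X_L),$$
where all the variables in $\mathbf X_1,\dots,\mathbf X_L$ are distinct. This set has the stated form. For large $L$, its maximum arity is $w_L=L(2d+1)$.

Consider a CQ $q$ with $n$ atoms. For a set $J$ of its $\mathit{prod}$-atoms, let $q_J$ be obtained by replacing each member of $J$ by the corresponding $L$ atoms over $r$. Since $\mathit{prod}$ occurs in no rule-body,
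$$\mathit{ans}(q,D,\Sigma_L)=\bigcup_J\mathit{ans}(q_J,D,\{\sigma\}).$$
There are at most $2^n$ sets $J$, and $|q_J|\le Ln$. By Theorem 4.1, applied to $\sigma$ over the enlarged schema, $\beta(\Sigma_L)$ is finite. If $\mathfrak M$ does not halt, Theorem 5.5(1) gives $\beta(\Sigma_L)\le2b_0^L$.

Suppose that $\mathfrak M$ halts. Let the graph of Lemma 5.1(2) have $n$ vertices, and let $G$ consist of $L$ disjoint copies of it. Arrange the $Ln$ atoms of $q_G$ into $n$ lists of length $L$, and replace each list by one $\mathit{prod}$-atom. Call the resulting query $q$. Over databases of $s$-atoms, $q$ has the same answers under $\Sigma_L$ as $q_G$ has under $\sigma$. Lemmas 5.3 and 5.4 give $\mathit{size}(q,\Sigma_L)\ge b_1^{Ln}$, and so $\beta(\Sigma_L)\ge b_1^L$.

Since $b_1>b_0$ and $\log F(w_L)=o(L)$, we can search for an $L$ with
$$b_1^L>2F(w_L)^2\,b_0^L.$$
An approximation of $\beta(\Sigma_L)$ within the factor $F(w_L)$ would then decide whether $\mathfrak M$ halts. □

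## 7. Conclusions

For linear TGDs, a computable inspection of the ontology yields an exponential bound on the size of UCQ rewritings whose base is optimal up to a factor $2(w+1)$. No computable inspection always yields the optimal base, even for one rule. For sticky TGDs, every computable factor subexponential in the arity is out of reach.

Three questions remain open. First, our linear instances have a relative gap that depends on the machine, so we have not excluded an approximation within a constant factor for linear TGDs. Second, the construction needs unbounded arity, and either many head-atoms or auxiliary predicates. We do not know whether the growth rate is computable for bounded arity, or for inclusion dependencies when every predicate may occur in the data. Third, our results concern algorithms that receive the ontology as input. They do not exhibit one ontology whose growth rate is a non-computable real number.
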